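# Robust Euclidean Distance Geometry with Fixed Anchors: The Optimal Outlier Exponent, Assuming Unique-Witness Search Is Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Anchor-based robust *Euclidean Distance Geometry* (EDG) locates targets in $\mathbb R^d$ from sparsely corrupted distances to known anchors, one of which, the central node, measures exactly. This paper asks how many outliers an efficient decoder can tolerate after unlimited preprocessing of the anchors. We consider nearly isotropic anchors of norm $O(\sqrt d)$ in general position, with at most 1% of them in any slab of half-width $w=d^{-\gamma}$, where $0<\gamma\le 1/2$. Exhaustive search then corrects 49% outliers stably, and linear programming corrects a fraction $w^2/16$.

Assuming the nonuniform form of $\mathrm P\ne\mathrm{UP}$, we prove that the latter exponent is optimal over this class of anchors. For every small $\varepsilon>0$ and infinitely many $d$, there are such anchors and a distribution of inputs with the following properties, with high probability. The outlier fraction is at most $w^2d^{\varepsilon}$ in each row and column, yet no polynomial-size circuit asymptotically improves on placing every target at the central node. The assumption is also necessary for this conclusion. The main tool is an $\ell_1$-stable local-to-global theorem for sparse signed measures.

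## 1 Introduction

A localization system is built around anchors whose positions are surveyed once. Many targets then report their distances to these anchors, and some reports are grossly wrong. Kundu, Tasissa and Cai [1] formulate this task as the recovery of a *Euclidean Distance Matrix* (EDM) from an exact anchor block, a corrupted anchor-target block, and one exact row. Their guarantee comes from Robust Principal Component Analysis (RPCA) [2]. It allows an outlier fraction of order $1/(d\mu^2\kappa^2)$, where $\mu$ and $\kappa$ are the incoherence and condition number of the EDM.

Their motivation is that a method which uses Euclidean geometry should be more robust than one which uses only low rank. There appears to be much room for this, since anchors in general position determine a target even when almost half of its distances are wrong. Moreover, the anchors do not change, so a decoder can be tailored to them in advance.

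How much of this room can an efficient method use? A convincing negative answer faces three difficulties. First, the hard problem must be encoded in the measurements, because the anchors are fixed. Second, recovery must be unique and stable, or the hardness could be blamed on degenerate geometry. Third, performance is measured by root mean square error (RMSE) over all targets, so a single hard target says little. We give an answer that meets all three requirements and matches linear programming in the exponent.

**Related work.** The dual basis description of anchor measurements is due to Lichtenberg and Tasissa [3]. With an exact central node, locating a target amounts to decoding a real linear code, for which $\ell_1$ minimization is the standard method [4]. Hardt and Moitra [5] proved a threshold for robust subspace recovery under the Small Set Expansion hypothesis. For distances, the closest result is that of Fan [6]: minimizing the number of violated distances is hard to approximate, even if all distances avoiding one point are consistent.

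For codes, Bhattiprolu, Guruswami, Lee and Ren [7] proved inapproximability of the sparsest vector in a real subspace. Recent papers treat the hardness factor for shortest vectors and minimum distance [8], unique shortest vectors and bounded distance decoding [9], and $\ell_1\to\ell_2$ distortion [10]. We do not use these results and claim no new inapproximability factor for those problems. Hardness of nearest-codeword decoding with preprocessing goes back to Bruck and Naor [11], without a uniqueness promise. To our knowledge, no matching lower bound was known for fixed, stably decodable anchors.

Our proof uses the lossless expanders of Kalev and Ta-Shma [12], which build on [13], and the $\ell_1$ isometry property of expanders [14]. Signed superpositions of local assignments and their recursive composition come from Dinur, Kindler, Raz and Safra [15]. The gluing argument is modeled on plane tests for tensor codes [16, 17], and the arithmetization is the standard one from [18].

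**Main contributions.**

- We determine the best outlier exponent that efficient decoders can guarantee over $d^{-\gamma}$-regular anchors (Definition 1), assuming that unique-witness search is hard for circuits (Assumption U). The fraction is $d^{-\min(2\gamma,1)}$, up to $d^{\varepsilon}$. Above it, there are fixed anchors on which efficient decoders attain only the trivial RMSE.
- We show that the assumption is necessary. If it fails, all general-position anchors of polynomial description length have efficient decoders up to the unique decoding radius.
- We construct, unconditionally, sparse encodings of the solutions of a Boolean circuit. Every sparse vector that nearly satisfies their linear checks is close to a combination of encoded solutions.

## 2 Preliminaries

**Notation.** Vectors and matrices are bold, and $\|\boldsymbol u\|_0$ counts nonzero entries. A vector is $k$-sparse if $\|\boldsymbol u\|_0\le k$. The vector $\boldsymbol u_S$ agrees with $\boldsymbol u$ on $S$ and vanishes elsewhere. The $j$-th standard basis vector is $\boldsymbol 1_j$. Asymptotic statements refer to $d\to\infty$, and "with high probability" means with probability $1-o(1)$.

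**Structured measurements.** There are $m$ anchors $\boldsymbol p_1,\dots,\boldsymbol p_m$ and $n$ targets $\boldsymbol x_1,\dots,\boldsymbol x_n$ in $\mathbb R^d$. The anchors are known and fix the coordinate frame. The central node is $\boldsymbol p_m=\boldsymbol 0$. As in [1], one observes
$$[\boldsymbol F]_{ij}=\|\boldsymbol p_i-\boldsymbol x_j\|_2^2+[\boldsymbol S]_{ij},$$
where the outlier matrix $\boldsymbol S$ has zero last row. Distances between targets are not observed.

**Anchor-centric linearization.** For a column $\boldsymbol f$ of $\boldsymbol F$ with target $\boldsymbol x$, put
$$\tilde f_i=\tfrac12\big(\|\boldsymbol p_i\|_2^2+f_m-f_i\big).$$
At every uncorrupted entry, $\tilde f_i=\langle\boldsymbol p_i,\boldsymbol x\rangle$.

**Efficient decoders.** In complexity statements, $m$, $n$ and the bit lengths of all rational data are polynomial in $d$. An *efficient decoder* is a family of polynomial-size Boolean circuits mapping $\boldsymbol F$ to estimates $\hat{\boldsymbol x}_1,\dots,\hat{\boldsymbol x}_n$. The circuits may depend arbitrarily on the anchors and on the input distribution. Fixing random bits shows that our lower bound also covers randomized algorithms.

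## 3 Proposed approach

The hard instances are constructed in two phases.

**Phase I.** We build a subspace $W\subseteq\mathbb R^N$ and a random Boolean vector $\boldsymbol e$ with at most $N^\xi$ ones, for a small $\xi>0$. Every unit vector in $W$ has $N^{1-\xi}$ entries of magnitude at least $N^{-1-\xi}$. The coset $\boldsymbol e+W$ therefore determines $\boldsymbol e$ stably. Nevertheless, no small circuit can use the coset to find a vector correlated with $\boldsymbol e$.

The vector $\boldsymbol e$ records a small number of logarithmically long hashes of a computation. The main task is to exclude sparse vectors that nearly pass all consistency checks without coming from computations. Lossless expansion makes the local descriptions of such a vector match almost bijectively, and this allows them to be glued.

**Phase II.** Let $\boldsymbol Q$ project orthogonally onto $W^\perp$. Each anchor has the form $\boldsymbol a_i+\boldsymbol Q(\boldsymbol b_i-\boldsymbol a_i)$, with $\boldsymbol a_i$ sparse and $\boldsymbol b_i$ dense. The target is a multiple of $\boldsymbol e$. Whenever $\boldsymbol a_i$ and $\boldsymbol e$ have disjoint supports, their distance can be computed from $\boldsymbol Q\boldsymbol e$ and $\|\boldsymbol e\|_0$. The few remaining entries are the outliers.

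**Limitations.** The lower bound concerns growing dimension, since enumeration is efficient for fixed $d$. The anchors and outliers are designed, and the input distribution is not claimed to be efficiently samplable. Thus the result does not cover independent random outliers or Gaussian anchors. It also does not address the dependence on $\mu$ and $\kappa$ in [1], where the anchors are sampled from the point set.

### 3.1 Theoretical results

**Definition 1 ($w$-regularity).** The anchors are $w$-regular if:

- (R1) no hyperplane contains $d+1$ of them;
- (R2) $\frac12\boldsymbol I\preceq\frac1m\sum_i\boldsymbol p_i\boldsymbol p_i^\top\preceq2\boldsymbol I$, and $\|\boldsymbol p_i\|_2\le2\sqrt d$ for all $i$;
- (R3) for every unit vector $\boldsymbol u$ and every $b\in\mathbb R$, at most $m/100$ anchors satisfy $|\langle\boldsymbol p_i,\boldsymbol u\rangle-b|\le w$.

Condition (R2) bounds the incoherence and condition number of the anchor Gram matrix by absolute constants.

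**Definition 2 ($\alpha$-sparsity [1]).** The matrix $\boldsymbol S$ is $\alpha$-sparse if at most an $\alpha$ fraction of each row and of each column is nonzero.

**Assumption U.** There are circuits $V_\lambda(\omega,z)$ of size polynomial in $\lambda$ such that each instance $\omega$ has at most one accepted witness $z$, and no polynomial-size circuit family finds that witness whenever it exists.

This is a worst-case assumption, the nonuniform form of $\mathrm P\ne\mathrm{UP}$ (see [19]). It holds if $\mathrm{UP}\not\subseteq\mathrm{P/poly}$, and in particular if factoring has no polynomial-size circuits.

The first theorem records what standard arguments achieve.

**Theorem 1.** *Let the anchors be $w$-regular and $d\ge2$. Suppose a column $\boldsymbol f$ has at most $\alpha m$ outliers, and its other entries, including $f_m$, have error at most $\zeta$.*

1. *If $\alpha\le0.49$, every $\hat{\boldsymbol x}$ satisfying $|\langle\boldsymbol p_i,\hat{\boldsymbol x}\rangle-\tilde f_i|\le\zeta$ for at least $0.51m$ indices has $\|\hat{\boldsymbol x}-\boldsymbol x\|_2\le2\zeta/w$. The true target is such a point.*
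2. *If $\alpha\le w^2/16$, every minimizer of $\sum_i|\langle\boldsymbol p_i,\hat{\boldsymbol x}\rangle-\tilde f_i|$ has $\|\hat{\boldsymbol x}-\boldsymbol x\|_2\le8\zeta/w$.*
3. *If $\alpha\le1/(2d)$ and $\zeta=0$, the target can be found in polynomial time.*

The main result shows that parts 2 and 3 have the best possible exponents.

**Theorem 2.** *Suppose Assumption U holds. Fix $\gamma\in(0,1/2]$ and $\varepsilon\in(0,2\gamma)$. For infinitely many $d$ there are $m=\lceil d\log^2d\rceil$ anchors that are $d^{-\gamma}$-regular, and a distribution on target-column pairs $(\boldsymbol x,\boldsymbol f)$, all rational with polynomial bit length, for which the following holds. Draw $n$ independent pairs, where $d\le n\le d^{O(1)}$. Then, along this sequence of dimensions:*

1. *Every target has $\|\boldsymbol x_j\|_2^2=(1+o(1))d$, the central row is exact, and with high probability $\boldsymbol S$ is $d^{-2\gamma+\varepsilon}$-sparse.*
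2. *For every efficient decoder, with high probability,*
$$\frac1n\sum_{j=1}^n\|\hat{\boldsymbol x}_j-\boldsymbol x_j\|_2^2\ \ge\ (1-o(1))\,\frac1n\sum_{j=1}^n\|\boldsymbol x_j\|_2^2 .$$

For $\gamma=1/2$, a $d^{-1+\varepsilon}$ fraction of outliers defeats every efficient decoder. On the same anchors, exhaustive search corrects 49% outliers with error at most $2\sqrt d\,\zeta$.

**Theorem 3.** *Suppose Assumption U fails. Consider any sequence of rational anchor configurations of polynomial description length satisfying (R1), and any polynomial bounds on $n$ and on the bit lengths of targets and measurements. Then an efficient decoder recovers all targets whenever each column has at most $(m-d-1)/2$ outliers. In particular, the conclusion of Theorem 2 is equivalent to Assumption U.*

## 4 Conclusion

For fixed $w$-regular anchors with $w=d^{-\gamma}$ there are only two possibilities. If unique-witness search is easy for circuits, almost half of the distances can be corrected efficiently. Otherwise, the best fraction that can be guaranteed is $\max(w^2,1/d)$, up to $d^\varepsilon$. In the second case, a polynomially stronger guarantee for any efficient method, including dual basis methods, needs further hypotheses on the anchors, targets or outliers. We leave open whether the factor $d^\varepsilon$ can be replaced by a constant.

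# Supplementary Material

## A Proofs

A *measure* $\nu$ on a finite set is a real, possibly signed, vector indexed by that set. Its *atoms* are the elements of its support, and $\|\nu\|$ denotes its $\ell_1$ norm. The pushforward $\pi\nu$ under a map $\pi$ sums masses over fibers. It increases neither the norm nor the number of atoms.

Let $\ell$ be a large integer, $K=2^\ell$ and $\delta=10^{-4}$. A family of maps $(\pi_y)_{y\in Y}$ is *$\delta'$-lossless* if
$$\mathbb E_y|\pi_y(A)|\ge(1-\delta')|A|\qquad\text{whenever }|A|\le K.$$
The parameters $\delta'$ add when families are composed with independent seeds $y$. If the domain splits into classes with disjoint images under each $\pi_y$, it suffices to check each class.

### A.1 Technical lemmas

#### A.1.1 Proof of expansion properties

The first two lemmas are known. We prove them in the forms we need.

Order the atoms of $\nu$ by decreasing absolute mass, breaking ties in a fixed way. An atom *leads* under $\pi$ if it comes first in its fiber.

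**Lemma 1** ([14]). *If $(\pi_y)$ is $\delta'$-lossless and $\nu$ is $K$-sparse, the nonleading atoms have expected total absolute mass at most $\delta'\|\nu\|$. Consequently, $\mathbb E_y\|\pi_y\nu\|\ge(1-2\delta')\|\nu\|$.*

*Proof.* The set $A_t=\{a:|\nu(a)|>t\}$ contains exactly $|A_t|-|\pi_y(A_t)|$ nonleading atoms. Average over $y$ and integrate over $t>0$. The second claim follows because $\pi_y$ is injective on the leaders. ∎

We often use the weaker form $\|\nu\|\le2\max_y\|\pi_y\nu\|$, valid for $\delta'\le1/4$.

**Lemma 2** ([12]). *Let $\mathbb F$ be a finite field of characteristic at least $\max(L,h)$, and let $Y\subseteq\mathbb F$ satisfy $K|Y|<h^R$. On polynomials of degree less than $L$, the maps*
$$\pi_yf=(f(y),f'(y),\dots,f^{(R-1)}(y)),\qquad y\in Y,$$
*are $(hRL/|Y|)$-lossless.*

*Proof.* We may assume $hRL<|Y|$. Let $1\le|A|\le K$. By counting coefficients, some nonzero polynomial $Q_0(U_0,\dots,U_{R-1})$ with individual degrees less than $h$ vanishes at all $\pi_yf$ with $f\in A$. Write $Q[f]=Q(f,f',\dots,f^{(R-1)})$. Since $\deg Q_0[f]<hRL$, we have $Q_0[f]=0$ for $f\in A$.

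While $Q_t$ is nonconstant, let $U_{j_t}$ be its last occurring variable and put $Q_{t+1}=\partial Q_t/\partial U_{j_t}$. By the condition on the characteristic, this sequence ends in a nonzero constant. For $f\in A$, let $t$ be least with $Q_{t+1}[f]\ne0$. All but at most $hRL$ seeds satisfy $Q_{t+1}[f](y)\ne0$. Call these pairs $(f,y)$ regular.

For a regular pair, $\pi_yf$ determines $t$ as the first index with $Q_{t+1}(\pi_yf)\ne0$. Differentiating the identity $Q_t[f]=0$ a total of $i\ge1$ times expresses $Q_{t+1}[f]\,f^{(j_t+i)}$ in terms of lower derivatives. Thus all derivatives at $y$ are determined, and so is $f$. Hence $\sum_y|\pi_y(A)|\ge|A|(|Y|-hRL)$. ∎

**Corollary 3.** *For every $\theta>0$ there is an integer $C$ with the following property. If $\ell$ is large and $\ell\le b\le2^{\ell/C^2}$, there are a prime $q\in[b^C,2b^C]$, an integer $R$ with $R\lceil\log_2q\rceil\le(1+\theta)\ell$, and explicit linear maps $H_y:\mathbb F_q^b\to\mathbb F_q^R$, $y\in\mathbb F_q$, such that the maps $(\sigma,x)\mapsto\sigma+H_yx$ are $(\delta/2)$-lossless.*

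*Proof.* Take $h=b^{C-3}$, the least $R$ with $h^R>Kq$, and $L=R+b$. For large $C$ we have $R\le\ell$, so $hRL/q\le2/b\le\delta/2$. Moreover,
$$R\lceil\log_2q\rceil\le\frac{C+1}{C-3}\Big(1+\frac{2(C+1)}{C^2}\Big)\ell\le(1+\theta)\ell .$$
Identify $(\sigma,x)$ with $f=\sigma(Z)+Z^Rx(Z)$. Knowing $\pi_yf$ is equivalent to knowing $f\bmod(Z-y)^R$, which has the form $\sigma+H_yx$. Apply Lemma 2. ∎

#### A.1.2 Proof of stable gluing

Let $|Y|=D$. A *face* of $Y^g$ is obtained by fixing some coordinates. A *grid* assigns to each face $F$ a finite set $X_F$ of *views*, together with restriction maps $x\mapsto x|_{F'}$ for $F'\subseteq F$ that are compatible with composition. We write $X$ for the set assigned to $Y^g$, and $\nu|_{F'}$ for pushforward under restriction. Two views *agree* if they have the same restriction to the intersection of their faces. We require two properties.

- **(G1)** For each face and each free direction, the $D$ restrictions obtained by fixing that direction are $\delta$-lossless.
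- **(G2)** Take a face $F$ and three free directions, labeled $1,2,3$. Let $F_{a,y}$ be obtained by fixing direction $a$ to $y$. Suppose we are given views $f_{a,y}$ on $F_{a,y}$ for $a=1,2$ and $y\in Y_a$, where $|Y_a|\ge0.9D$, and one view on some $F_{3,y}$. If views of different directions always agree, then some $x\in X_F$ restricts to every $f_{1,y}$.

**Lemma 4.** *Let $g=3$ and $3k\le K$. Give each plane $\Pi$ a $k$-sparse measure $\nu_\Pi$ on $X_\Pi$. Suppose the restrictions of any two crossing planes to their common line differ by at most $\eta$ in norm. Then some $2k$-sparse $\nu$ on $X$ satisfies $\|\nu|_\Pi-\nu_\Pi\|\le2D\eta/\delta$ for all $\Pi$.*

*Proof.* **Step 1: a closed list of candidates.** Write $\Pi_{a,y}$ for the planes and $A_y$ for the support of $\nu_{\Pi_{1,y}}$. Starting from $\mathcal L=\emptyset$, repeatedly add any $x\notin\mathcal L$ such that
$$x|_{\Pi_{1,y}}\in A_y\cup\mathcal L|_{\Pi_{1,y}}\quad\text{for at least }0.9D\text{ seeds }y. \tag{1}$$
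Each addition increases the average size of these unions by at most $0.1$. By (G1), $(1-\delta)|\mathcal L|\le k+0.1|\mathcal L|$ as long as $|\mathcal L|\le K$. The process therefore stops with $|\mathcal L|<2k$.

Choose $\nu$ supported on $\mathcal L$ to minimize $\mathbb E_y\|\nu_{\Pi_{1,y}}-\nu|_{\Pi_{1,y}}\|$. The residuals $\rho_\Pi=\nu_\Pi-\nu|_\Pi$ are $3k$-sparse and have the same discrepancies on lines as the original measures. Put
$$B=\max_a\mathbb E_y\|\rho_{\Pi_{a,y}}\|.$$
It suffices to show $B\le2\eta/\delta$. Suppose instead that $B>2\eta/\delta$.

**Step 2: a level with many triangles.** For $t\ne0$, form a graph whose vertices are the pairs $(\Pi,f)$ with $\rho_\Pi(f)/t>1$. Join vertices on crossing planes if they agree and both lead under restriction to the common line. Each vertex has at most one neighbor on each plane.

Let $n_a(t)$ be the average number of vertices per plane of direction $a$. Let $\tau(t)D^3$ be the number of triangles. Each triangle lies over the point where its three planes meet. Triangles over one point are disjoint, so $\tau(t)\le n_a(t)$.

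Fix a point $p$, with planes $\Pi_1,\Pi_2,\Pi_3$ through it. Let $\tilde\rho_a$ be the part of $\rho_{\Pi_a}$ on atoms that lead at $p$, and put $c_a=\|\rho_{\Pi_a}-\tilde\rho_a\|$. These atoms also lead on both lines of $\Pi_a$ through $p$, and have distinct restrictions to each.

Count the vertices of $\Pi_a$ that lead at $p$ but have no neighbor on $\Pi_b$ leading at $p$. The integral of this count over $t$ is at most
$$\big\|\tilde\rho_a|_{\Pi_a\cap\Pi_b}-\tilde\rho_b|_{\Pi_a\cap\Pi_b}\big\|\le c_a+c_b+\eta .$$
Now start on $\Pi_a$ and walk once around the three planes, using only vertices that lead at $p$. Each step is injective. A completed walk ends at a leader with the same restriction to $p$ as its start, so it is a triangle. The integrated number of triangles over $p$ is thus at least
$$\|\rho_{\Pi_a}\|-c_a-2(c_1+c_2+c_3)-3\eta .$$
Lemma 1 gives $\mathbb E_pc_b\le2\delta B$ for each $b$. Choosing the direction $a$ that attains $B$, we obtain $\int\tau\ge(1-16\delta)B$. Hence
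$$\int(n_1+n_3-2\tau)\le32\delta B<33\delta\int\tau .$$
Fix $t$ with $n_1(t)+n_3(t)-2\tau(t)<33\delta\tau(t)$. Then $\bar n=\max(n_1(t),n_3(t))$ is positive, and $\tau(t)\ge(1-33\delta)\bar n$.

**Step 3: extracting one global view.** There are at most $\bar nD^2$ edges between directions 1 and 2, each in at most $D$ triangles. Call such an edge *good* if it lies in at least $0.9D$ triangles. The total shortfall from $D$ is at most $33\delta\bar nD^3$. Edges that are not good therefore carry at most $297\delta\bar nD^3$ triangles, and good edges carry at least $0.96\bar nD^3$.

Direction 3 has at most $\bar nD$ vertices. One of them, $f_3$, therefore has at least $0.96D^2$ good edges among its neighbors $f_{1,y},f_{2,y'}$. Regard these edges as a bipartite graph on two copies of $Y$. The sets $Y_1,Y_2$ of seeds of degree at least $D/2$ have size at least $0.92D$.

For $y\in Y_1$ and $y'\in Y_2$, some edge joins their neighborhoods, since only $0.04D^2$ pairs are missing. So a path of three good edges joins $f_{1,y}$ to $f_{2,y'}$. By uniqueness of neighbors, its endpoints have a common neighbor on at least $0.7D$ planes of direction 3. They therefore agree at $0.7D$ points of their common line. By (G1), distinct views of a line agree at no more than $2\delta D$ points. Thus $f_{1,y}$ and $f_{2,y'}$ agree.

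Property (G2) now gives $x\in X$ restricting to $f_{1,y}$ for all $y\in Y_1$. It satisfies (1), so $x\in\mathcal L$. Adding mass $t$ at $x$ to $\nu$ lowers $\|\rho_{\Pi_{1,y}}\|$ by $|t|$ for $y\in Y_1$, and raises it by at most $|t|$ otherwise. This contradicts the choice of $\nu$. ∎

**Lemma 5.** *Let $3\le g\le30$ and $2^gk\le K$. Give each 2-face $\Pi$ a $k$-sparse measure $\nu_\Pi$. Suppose the restrictions of any two of them to any common point differ by at most $\eta$. Then some $2^gk$-sparse $\nu$ on $X$ satisfies $\|\nu|_\Pi-\nu_\Pi\|\le(10^5D)^g\eta$ for all $\Pi$.*

*Proof.* For each point $p$, let $\nu_p$ be the restriction from one 2-face through $p$. Put $\eta_j=(10^5D)^{j-2}\eta$. We claim that every $j$-face $F$ has a $2^{j-2}k$-sparse measure whose restriction to each $p\in F$ is within $\eta_j$ of $\nu_p$. This holds for $j=2$.

For $j\ge3$, view $F$ as a three-dimensional grid along three of its free directions. Its planes are $(j-1)$-faces and carry measures by induction. Restriction from any face to its points is $30\delta$-lossless. By Lemma 1, crossing planes therefore differ on their intersection by at most $4\eta_{j-1}$. Lemma 4 gives a measure on $X_F$ with error at most $(1+8D/\delta)\eta_{j-1}\le\eta_j$ at every point.

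For $j=g$, another use of Lemma 1 gives $\|\nu|_\Pi-\nu_\Pi\|\le2(\eta_g+\eta)$. ∎

#### A.1.3 Proof of stable sparse encoding

Consider maps $e_u:X\to\Sigma$, called *windows*. They *expose* a function $\phi$ on $X$ if $\phi=\chi\circ e_u$ for some window $u$ and some map $\chi$. A *check* is any identity $\chi\circ e_u=\chi'\circ e_{u'}$ that holds on $X$, where $u=u'$ is allowed. For a tuple $v=(v_u)$ of measures on $\Sigma$, let $\operatorname{viol}(v)$ be the maximum of $\|\chi v_u-\chi'v_{u'}\|$ over all checks.

The windows form a *lift of $X$ of cost $c$* if there are at most $c$ of them and the following holds. Whenever $ck\le K$ and every $v_u$ is $k$-sparse, some $ck$-sparse measure $\nu$ on $X$ satisfies
$$\|v_u-e_u\nu\|\le c\operatorname{viol}(v)\qquad\text{for all }u .$$

**Lemma 6 (composition).** *Take a grid with $3\le g\le30$, and a $\delta$-lossless family $\Psi_p$ on $X_p$ for each point $p$. Suppose that for each 2-face $\Pi$, the set $X_\Pi$ has a lift of cost $c$ exposing $f\mapsto\psi(f|_p)$ for all $p\in\Pi$ and $\psi\in\Psi_p$. Then the windows $x\mapsto e_u(x|_\Pi)$ form a lift of $X$ of cost $(10^6D)^gc$.*

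*Proof.* There are at most $g^2D^gc$ windows. Let $\beta=\operatorname{viol}(v)$. Checks of the individual lifts remain checks, so we obtain $ck$-sparse measures $\nu_\Pi$ with error $c\beta$ in each window.

If $p\in\Pi\cap\Pi'$, equality of the two exposures of $\psi(x|_p)$ is a check. Thus
$$\|\psi(\nu_\Pi|_p)-\psi(\nu_{\Pi'}|_p)\|\le(2c+1)\beta .$$
By Lemma 1, Lemma 5 applies with $\eta=6c\beta$. It gives a $2^gck$-sparse measure with error at most $(1+6(10^5D)^g)c\beta$ in each window. ∎

**Lemma 7 (imposing constraints).** *Take a lift of $X$ of cost $c$ and subsets $X_1,\dots,X_J$. Suppose that for each $j$ it exposes a $0.01$-lossless family $(\phi_{j,y})_y$ with*
$$\Pr_y[\phi_{j,y}(x)\in\phi_{j,y}(X_j)]\le1/2\qquad\text{for every }x\notin X_j .$$
*Then the same windows form a lift of $\bigcap_jX_j$ of cost $5Jc$.*

*Proof.* Let $\beta$ be the violation for the intersection. The old checks remain valid, so we obtain $\nu$ on $X$ with error $c\beta$.

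Write $\phi_{j,y}=\chi\circ e_u$. Let $\chi'$ equal $\chi$ when its value lies in $\phi_{j,y}(X_j)$, and a marked copy of that value otherwise. This defines a check. It shows that $\chi v_u$ has norm at most $\beta/2$ outside $\phi_{j,y}(X_j)$. Hence $\phi_{j,y}\nu$ has norm at most $1.5c\beta$ there.

Only the part $\nu_j$ of $\nu$ outside $X_j$ contributes to this norm. By Lemma 1 and the hypothesis, its average over $y$ is at least $(0.98-0.5)\|\nu_j\|$. So $\|\nu_j\|\le4c\beta$. Deleting all atoms outside the intersection adds at most $4Jc\beta$ to the error. ∎

A *Boolean system of size $s$* has at most $s$ Boolean variables and at most $s$ constraints of the form $x_l=1-x_ix_j$. A circuit that recognizes a set and computes functions on it gives a system of proportional size, with a variable for each gate. The solutions correspond bijectively to the elements of the set.

**Proposition 8.** *Fix $\theta>0$ and let $\ell$ be large. Take a Boolean system of size $s\le K$, with disjoint output blocks of at most $(1+\theta)\ell+1$ variables each. Its solution set has a lift that exposes every output block, has alphabet size at most $K^{1+2\theta}$, and has cost at most $s^8\exp(O_\theta(\log^2\ell))$.*

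*Proof.* We use induction on $s$. The constant $C_1=C_1(\theta)$ is chosen in Case 2.

**Case 1: $s\le\ell^{C_1}$.** Pad with variables required to be zero, so that their number $b$ is the least power of two that is at least $\max(s,\ell)$. Take $q,R,H_y$ from Corollary 3. Let $\Gamma=\mathbb F_q^{R'}$, where $R'$ is the least integer with $R'\ge R+3$ and $R'\lfloor\log_2q\rfloor\ge(1+\theta)\ell+1$. Then $q^2|\Gamma|\le K^{1+2\theta}$.

Identify the solutions with pairs $(0,x)\in\Gamma\times\mathbb F_q^b$. Among all pairs $(\sigma,x)$, they are cut out by $\ell^{O_\theta(1)}$ tests of the form $\sigma_T+Bx\in\mathcal A$. Here $T$ is a set of three coordinates, $B$ is linear, and $\mathcal A\subseteq\mathbb F_q^T$. Tests with $B=0$ force $\sigma=0$, and tests in which $B$ selects three variables impose the remaining conditions.

For each test and each $y$, define a linear map $L:\mathbb F_q^b\to\Gamma$. It places $Bx$ in $T$, places $H_yx$ in a fixed set of $R$ other coordinates, and is zero elsewhere. For each test, the maps $\sigma+Lx$ are $(\delta/2)$-lossless, as one sees by partitioning according to the output outside those $R$ coordinates. Each of these maps also reveals whether the test holds.

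For each output block, take one more linear map that packs its bits into $\Gamma$ by binary expansion. Let $Y$ be the multiset of all these maps, with the test families repeated until the output maps form at most a $\delta/2$ fraction. Then $D=|Y|=\ell^{O_\theta(1)}$, and the maps $\sigma+Lx$ for $L\in Y$ are $\delta$-lossless.

We claim that for disjoint dyadic intervals $I,I'\subseteq[b]$ of length $2^i$, the set $\Gamma\times\mathbb F_q^I\times\mathbb F_q^{I'}$ has a lift of cost $(10^6D)^{4i}$ exposing
$$\sigma+Lx_I+L'x_{I'}\qquad\text{for all }L,L'\in Y .$$
For $i=0$, use the identity as the only window.

For $i>0$, split the two intervals into halves $I_1,\dots,I_4$ and form a grid on $Y^4$. A view consists of an element of $\Gamma$ and the blocks $x_{I_a}$ in the free directions. Fixing direction $a$ to $L$ adds $Lx_{I_a}$ to the first component and forgets $x_{I_a}$. Property (G1) follows by partitioning according to the other blocks.

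For (G2), the view of direction 3 supplies all free blocks except the third. Agreement with a single view of direction 2 shows that all the $f_{1,y}$ have the same third block. Using these blocks, choose $\sigma$ so that the resulting element restricts to the view of direction 3. It then has the same blocks as $f_{1,y}$, and the same first component after fixing direction 3. So it restricts to $f_{1,y}$.

Lemma 6, with $\Psi_p$ consisting of the identity, proves the claim. Apply the claim to the two halves of $[b]$, and then apply Lemma 7 to the tests. The cost is $\exp(O_\theta(\log^2\ell))$.

**Case 2: $s>\ell^{C_1}$.** Put $\Delta=\lceil(2s)^{1/10}\rceil$ and $R=3\ell$. Choose a prime $p$ between $4R\Delta/\delta$ and $8R\Delta/\delta$, and a set $H\subseteq\mathbb F_p$ of size $\Delta$. For large $C_1$, output blocks have size at most $\Delta/2$. Greedy packing therefore places the variables in distinct cells of $H^{10}$, with each block on a line in the first direction.

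Use three groups of ten indeterminates. For $a=1,2,3$, let $A_a$ be an unknown polynomial in group $a$ with individual degrees less than $\Delta$. Let $E_0,E_{12},E_{13},E$ be the interpolants, of individual degrees less than $\Delta$, of the following conditions on a triple of cells:

- the first cell is used;
- the first two cells coincide;
- the first and third cells coincide;
- the triple is a constraint.

Solutions correspond bijectively to triples $(A_1,A_2,A_3)$ for which
$$P_1=A_1(A_1-E_0),\quad P_2=E_{12}(A_1-A_2),\quad P_3=E_{13}(A_1-A_3),\quad P_4=E(A_3+A_1A_2-1)$$
vanish on $H^{30}$. Put $Z_H(Z)=\prod_{h\in H}(Z-h)$. By successive division, this vanishing is equivalent to identities
$$P_j=\sum_{a=1}^{30}Z_H(Z_a)\,G_{j,a}\qquad(1\le j\le4). \tag{2}$$
The $G_{j,a}$ are unique if we require degree less than $\Delta$ in $Z_1,\dots,Z_a$ and less than $2\Delta$ in the other indeterminates.

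Let $X$ be the space of all tuples $(A_a,G_{j,a})$ with these degree bounds, without imposing (2). It is a direct sum of 123 spaces $V_1\otimes\dots\otimes V_{30}$, where each $V_a$ consists of polynomials of degree less than $2\Delta$. Form a grid on $\mathbb F_p^{30}$ in which fixing direction $a$ to $y$ applies $\pi_y:V_a\to\mathbb F_p^R$ to that factor.

A view is a vector-valued polynomial in any one free indeterminate. Identify its coefficient space with an extension field of $\mathbb F_p$. Lemma 2 with $h=2$, $L=2\Delta$ and $Y=\mathbb F_p$ then gives (G1).

For (G2), work in one summand. Let $\iota_a=(\pi_y)_{y\in Y_a}:V_a\to\mathcal E_a=(\mathbb F_p^R)^{Y_a}$, and let $U$ be the product of the remaining factors. The array of common restrictions of the $f_{1,y}$ and $f_{2,y'}$ lies in
$$(\mathcal E_1\otimes\iota_2V_2\otimes U)\cap(\iota_1V_1\otimes\mathcal E_2\otimes U)=\iota_1V_1\otimes\iota_2V_2\otimes U .$$
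It therefore comes from some $x$. Since $|Y_2|\ge2\Delta$, the map $\iota_2$ is injective, so $x$ restricts to every $f_{1,y}$.

A view at a point has at most $\ell^{32}$ bits. Corollary 3 with $b=\ell^{32}$ and $\sigma=0$ gives a $\delta$-lossless family of $\ell^{O_\theta(1)}$ hashes of it. Append to each hash one bit recording whether (2) holds at that point.

For each 2-face, a circuit of size $\Delta^4\ell^{O_\theta(1)}$ recognizes its views and computes these augmented hashes at all its points. Assign each original output block to a 2-face containing its line, and let that circuit also read the block from $A_1$. Since $\Delta^4=O(s^{2/5})$, a large $C_1$ makes all the resulting systems have size at most $\sqrt s$.

Apply the induction hypothesis and Lemma 6 to obtain a lift of $X$. The augmented hashes form a $31\delta$-lossless family on $X$. A tuple violating (2) satisfies it at no more than a $60\Delta/p\le1/2$ fraction of the points. Lemma 7 thus imposes (2).

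Together these steps multiply the cost by $5(10^6p)^{30}$, which is at most $s^4$ for large $C_1$. Since $s^4(\sqrt s)^8=s^8$, the induction closes. The alphabet never grows. ∎

#### A.1.4 Proof of the hard subspace construction

**Proposition 9.** *Suppose Assumption U holds and fix $\xi\in(0,0.1)$. For infinitely many $N$ there are a subspace $W\subseteq\mathbb R^N$ and a random vector $\boldsymbol e\in\{0,1\}^N$ as follows. The orthogonal projector $\boldsymbol Q$ onto $W^\perp$ is rational with polynomial bit length, and:*

1. *$1\le\|\boldsymbol e\|_0\le N^\xi$, and $\Pr[e_j=1]\le N^{-1+\xi}$ for every $j$.*
2. *Every $\boldsymbol u\in W$ has at least $N^{1-\xi}$ entries of magnitude at least $N^{-1-\xi}\|\boldsymbol u\|_2$.*
3. *If polynomial-size circuits compute $\hat{\boldsymbol e}$ from $(\|\boldsymbol e\|_0,\boldsymbol Q\boldsymbol e)$, then with high probability $\langle\hat{\boldsymbol e},\boldsymbol e\rangle^2\le o(1)\|\hat{\boldsymbol e}\|_2^2\|\boldsymbol e\|_2^2$.*

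*Proof.* Put $\theta=\xi/30$ and $\ell=\lceil C_2\log_2\lambda\rceil$, where $C_2$ is a large constant. Choose a prime $M\in[K^{5\theta},2K^{5\theta}]$. Regard a witness $z$ of length $s_0$ as the coefficient list of a polynomial over $\mathbb F_M$.

**Step 1: the subspace.** For $h\in\mathbb F_M$, let
$$X_h=\{(\omega,z,r):V_\lambda(\omega,z)\text{ accepts},\ r\in\mathbb F_M,\ z(r)=h\},$$
and discard the empty sets. Corollary 3 gives a $\delta$-lossless family $\Psi$ of hashes of $(\omega,r)$. Witnesses are unique, so $\Psi$ is also $\delta$-lossless on the disjoint union of the $X_h$.

Recognizing $X_h$ and computing these hashes takes a system of size $\lambda^{O(1)}$. For large $\lambda$, the exponent is independent of $C_2$. We can therefore choose $C_2$ so that Corollary 3 applies, $s_0\le K^\theta$, and Proposition 8 gives lifts of cost $c=\lfloor K^\theta\rfloor$ exposing $\Psi$.

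Use one coordinate for each triple (value of $h$, window, symbol). The coordinates with a given $h$ form a *block*. Pad with coordinates required to be zero, up to $N=\lceil K^{1+9\theta}\rceil$. Encode an element of $X_h$ by the vector $\bar{\boldsymbol e}$ that marks its symbol in every window of block $h$.

Let $W_0$ consist of the vectors that satisfy all checks in every block and whose exposures of $\psi$, summed over the blocks, vanish for each $\psi\in\Psi$. This is the kernel of a $\{0,\pm1\}$ matrix $\boldsymbol C$, which we may take to have at most $N$ rows. The vector $\boldsymbol C\bar{\boldsymbol e}$ is computable from $(\omega,r)$ by a polynomial-size circuit.

Put $K_1=\lfloor K/(Mc)\rfloor$. We claim that
$$\|\boldsymbol v\|_1\le9Mc^2\|\boldsymbol v_{S^c}\|_1\qquad\text{for }\boldsymbol v\in W_0,\ |S|\le K_1. \tag{3}$$
Let $\beta=\|\boldsymbol v_{S^c}\|_1$. Each block of $\boldsymbol v_S$ has violation at most $2\beta$. It is therefore approximated, within $2c\beta$ per window, by a $cK_1$-sparse measure $\nu_h$ on $X_h$. The sum $\nu$ of these measures is $K$-sparse and satisfies $\|\psi\nu\|\le(1+2Mc)\beta$ for all $\psi$. Lemma 1 gives $\|\nu\|\le6Mc\beta$. Hence
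$$\|\boldsymbol v_S\|_1\le c\|\nu\|+2Mc^2\beta\le8Mc^2\beta,$$
which proves (3).

**Step 2: a hard distribution.** This step combines a minimax argument, as in [20], with list decoding. Let $s^*(\lambda)$ be the least size of a circuit that finds witnesses. Restrict to an infinite sequence of $\lambda$ along which $s^*$ is superpolynomial. Put $\beta_0=4\sqrt{s_0/M}\le4K^{-2\theta}$.

There is a distribution on solvable instances $\omega$ under which, for uniform $r$, no circuit of size at most $\sqrt{s^*}$ predicts $z(r)$ from $(\omega,r)$ with probability above $\beta_0$. Otherwise, the minimax theorem gives a distribution on such circuits with success probability at least $\beta_0$ for every solvable $\omega$. With probability at least $\beta_0/2$, a sampled circuit is then correct at $2\sqrt{s_0M}$ or more values of $r$. By a union bound, some polynomial-size collection of circuits contains such a circuit for every solvable $\omega$.

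The Guruswami–Sudan algorithm [21] lists in polynomial time all polynomials of degree less than $s_0$ that agree with a table of $M$ values in more than $\sqrt{s_0M}$ places. Apply it to each circuit's table and test the candidates with $V_\lambda$. This finds witnesses in size $\sqrt{s^*}\lambda^{O(1)}<s^*$, a contradiction.

**Step 3: removing popular coordinates.** Under this distribution, let $S_0$ be the set of coordinates with $\Pr[\bar e_j=1]>2c/K_1$. Then $|S_0|\le K_1/2$. Define
$$\boldsymbol e=\bar{\boldsymbol e}_{S_0^c},\qquad W=\{\boldsymbol v_{S_0^c}:\boldsymbol v\in W_0\}.$$
We have $\boldsymbol Q\boldsymbol e=\boldsymbol Q(\boldsymbol C^\dagger\boldsymbol C\bar{\boldsymbol e})_{S_0^c}$, so a polynomial-size circuit computes $\boldsymbol Q\boldsymbol e$ from $(\omega,r)$. All these matrices have polynomial bit length by Cramer's rule.

If $\boldsymbol e=\boldsymbol 0$, then by (3) the vector $\bar{\boldsymbol e}$ is the only solution of $\boldsymbol C\boldsymbol v=\boldsymbol C\bar{\boldsymbol e}$ supported on $S_0$. Linear algebra then reveals its block $h=z(r)$. This event therefore has probability at most $\beta_0$. Condition on its complement, which at most doubles any probability. Part 1 follows because $4c/K_1\le N^{-1+\xi}$.

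For part 2, apply (3) to a preimage of $\boldsymbol u$. Let $S$ consist of $S_0$ and the positions of the $\lfloor K_1/2\rfloor\ge N^{1-\xi}$ largest entries of $\boldsymbol u$ in magnitude. Each of these entries has magnitude at least $\|\boldsymbol u\|_1/(9Mc^2N)\ge N^{-1-\xi}\|\boldsymbol u\|_2$.

For part 3, suppose $\langle\hat{\boldsymbol e},\boldsymbol e\rangle^2>K^{-\theta/2}\|\hat{\boldsymbol e}\|_2^2\|\boldsymbol e\|_2^2$. By Cauchy–Schwarz, block $h$ holds more than a $K^{-\theta/2}$ fraction of $\|\hat{\boldsymbol e}\|_2^2$. At most $K^{\theta/2}$ blocks do so. Each fixed guess for $\|\boldsymbol e\|_0\le c$ and for the position of $h$ in this list gives a polynomial-size predictor of $z(r)$. The event thus has probability at most $2\beta_0cK^{\theta/2}\le8K^{-\theta/2}$. ∎

### A.2 Proof of main results

**Proof of Theorem 1.** Outside the outlier set $S$ we have $|\tilde f_i-\langle\boldsymbol p_i,\boldsymbol x\rangle|\le\zeta$. Put $\boldsymbol u=\hat{\boldsymbol x}-\boldsymbol x$.

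In part 1, at least $0.02m$ indices satisfy $|\langle\boldsymbol p_i,\boldsymbol u\rangle|\le2\zeta$. By (R3), one of them also satisfies $|\langle\boldsymbol p_i,\boldsymbol u\rangle|\ge w\|\boldsymbol u\|_2$.

In part 2, optimality, (R2), (R3) and Cauchy–Schwarz give
$$2m\zeta\ge\sum_i|\langle\boldsymbol p_i,\boldsymbol u\rangle|-2\sum_{i\in S}|\langle\boldsymbol p_i,\boldsymbol u\rangle|\ge m\big(0.99w-2\sqrt{2\alpha}\big)\|\boldsymbol u\|_2\ge\tfrac14mw\|\boldsymbol u\|_2 .$$

In part 3, (R3) implies $m\ge100d$. Form $\lfloor(m-1)/d\rfloor>\alpha m$ disjoint groups of $d$ noncentral anchors. By (R1), each group's linear equations have one solution. Some group has no outlier and yields $\boldsymbol x$. By part 1, this is the only candidate satisfying $0.51m$ equations. ∎

**Proof of Theorem 2.** Apply Proposition 9 with $\xi=\varepsilon/10$. Put
$$d=\lceil N^{(1/2+3\xi)/\gamma}\rceil\ge N,\qquad w=d^{-\gamma},\qquad k=\lceil N^{2\xi}\rceil .$$
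Embed $\mathbb R^N$ in $\mathbb R^d$, and let $\boldsymbol Q$ now project onto the orthogonal complement of $W$ in $\mathbb R^d$.

Independently for each $i<m$, choose a uniform $k$-element set $T_i\subseteq[N]$. Let $\boldsymbol a_i$ have independent uniformly signed entries $\pm\sqrt{N/k}$ on $T_i$ and zeros elsewhere. Let $\boldsymbol b_i$ be uniform on the sphere of radius $\sqrt d$. Set
$$\boldsymbol p_i=(\boldsymbol I-\boldsymbol Q)\boldsymbol a_i+\boldsymbol Q\boldsymbol b_i,\qquad \boldsymbol a_m=\boldsymbol b_m=\boldsymbol p_m=\boldsymbol 0 .$$
By the Chernoff bound, with high probability every coordinate lies in at most $2mk/N$ of the sets $T_i$.

*Isotropy.* For $i<m$ we have $\mathbb E\boldsymbol p_i\boldsymbol p_i^\top=\boldsymbol I$ and $\|\boldsymbol p_i\|_2^2\le2d$. By the matrix Chernoff bound [22], all eigenvalues of $\frac1m\sum_i\boldsymbol p_i\boldsymbol p_i^\top$ lie in $[0.9,1.1]$, except with probability $2d\exp(-\Omega(m/d))=o(1)$.

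*Slabs.* Write a unit vector as $\boldsymbol u_0+\boldsymbol u_1$ with $\boldsymbol u_0\in W$ and $\boldsymbol u_1\perp W$. Its inner product with $\boldsymbol p_i$ is the independent sum $\langle\boldsymbol a_i,\boldsymbol u_0\rangle+\langle\boldsymbol b_i,\boldsymbol u_1\rangle$. If $\|\boldsymbol u_1\|_2\ge1/2$, the second term has bounded density. Any interval of length $4w$ then has probability $O(w)$.

Otherwise $\|\boldsymbol u_0\|_2\ge1/2$. With probability $1-O(N^{-\xi})$, the set $T_i$ contains at least $N^\xi/2$ of the large coordinates of $\boldsymbol u_0$ given by Proposition 9. Each contributes a random sign times a coefficient of magnitude at least $N^{-1/2-2\xi}/3\ge3w$. The Erdős–Littlewood–Offord inequality [23] says that a signed sum with $j$ such coefficients lies in an open interval of length $6w$ with probability $O(j^{-1/2})$.

So every slab of half-width $2w$ has probability $o(1)$, uniformly. Slabs have VC dimension $O(d)$, and $m/d\to\infty$. By uniform convergence [24], with high probability all these slabs contain $o(m)$ anchors.

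*General position.* Let $U_i=(\boldsymbol I-\boldsymbol Q)\mathbb R^{T_i}\oplus W^\perp$, so that $\boldsymbol p_i\in U_i$. We show that with high probability
$$\dim\sum_{i\in J}U_i\ge|J|\qquad\text{whenever }|J|\le d. \tag{4}$$
Suppose (4) fails. The vectors $(\boldsymbol I-\boldsymbol Q)\boldsymbol 1_j$ with $j\in\bigcup_{i\in J}T_i$ then span a space of dimension $s<\min(|J|,\dim W)$. There are at most $N^s$ possible spaces. For each, fix a nonzero $\boldsymbol u\in W$ orthogonal to it.

At least $s+1$ of the sets $T_i$ must avoid the support of $\boldsymbol u$, which has size at least $N^{1-\xi}$. The failure probability is therefore at most
$$\sum_{s\ge0}N^sm^{s+1}\exp\big(-(s+1)N^\xi\big)=o(1).$$

Fix an outcome with all the preceding properties. By Rado's theorem [25], (4) implies that any $d$ of the $U_i$ have linearly independent representatives. The affine determinant of any $d+1$ anchors is thus a nonzero polynomial on $\prod_iU_i$: put one anchor at the origin (the central node, if it is present) and choose the others independent.

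The product of these determinants has degree at most $dm^{d+1}$ in the entries of the $\boldsymbol a_i$ and $\boldsymbol b_i$. It cannot vanish on a grid with more values than this per coordinate. We can therefore replace these entries by nearby rationals of polynomial bit length so that (R1) holds. We keep $\boldsymbol a_i$ supported on $T_i$ and move each anchor by at most $w/10$. The estimates above then give (R2) and (R3).

*Targets and outliers.* Put $\boldsymbol x=\big\lceil\sqrt{d/\|\boldsymbol e\|_0}\,\big\rceil\boldsymbol e$, so that $\|\boldsymbol x\|_2^2=(1+o(1))d$. Report
$$f_i=\max\big\{0,\ \|\boldsymbol p_i\|_2^2+\|\boldsymbol x\|_2^2-2\langle\boldsymbol b_i-\boldsymbol a_i,\boldsymbol Q\boldsymbol x\rangle\big\}.$$
Since $\boldsymbol p_i=\boldsymbol a_i+\boldsymbol Q(\boldsymbol b_i-\boldsymbol a_i)$, this is the true squared distance whenever $\langle\boldsymbol a_i,\boldsymbol x\rangle=0$. In particular, the central entry is exact.

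Each column has at most $2mkN^{\xi-1}\le3mN^{-1+3\xi}$ outliers. A given anchor is corrupted with probability at most $kN^{-1+\xi}\le2N^{-1+3\xi}$. On the other hand,
$$\alpha:=d^{-2\gamma+\varepsilon}\ge(1-o(1))N^{-1+4\xi},\qquad \alpha n\ge d^\varepsilon .$$
A Chernoff bound for each row and a union bound prove part 1.

*Estimation error.* A polynomial-size circuit computes $\boldsymbol f$ from $(\|\boldsymbol e\|_0,\boldsymbol Q\boldsymbol e)$. Given an efficient decoder and an index $j$, fix all other columns and keep the first $N$ coordinates of $\hat{\boldsymbol x}_j$. This is a circuit covered by part 3 of Proposition 9. The bounds in its proof are uniform in $j$ and in the fixed columns.

By Markov's inequality, with high probability all but $o(n)$ targets therefore satisfy
$$\langle\hat{\boldsymbol x}_j,\boldsymbol x_j\rangle^2\le o(1)\|\hat{\boldsymbol x}_j\|_2^2\|\boldsymbol x_j\|_2^2 .$$
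For each such target, the squared distance from $\boldsymbol x_j$ to the span of $\hat{\boldsymbol x}_j$ is $(1-o(1))\|\boldsymbol x_j\|_2^2$. All target norms are asymptotically equal, so summing proves part 2. ∎

**Proof of Theorem 3.** Hard-wire the anchors into a verifier. Its instance is a column $\boldsymbol f$. Its witness is a rational point within the bit-length bound, written in lowest terms in a fixed format. It accepts if the point matches all but at most $(m-d-1)/2$ entries of $\boldsymbol f$.

Two distinct accepted points would be equidistant from at least $d+1$ anchors. These anchors would lie on the bisecting hyperplane, contrary to (R1). Witnesses are therefore unique. If Assumption U fails, polynomial-size circuits find them, and applying these circuits to each column gives the decoder.

For the anchors in Theorem 2 we have $d^{-2\gamma+\varepsilon}m\le(m-d-1)/2$ for large $d$. So its conclusion cannot hold when Assumption U fails. ∎
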